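# A Multiscale Schoenberg Theorem for Classical Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metric space embeds isometrically into Hilbert space exactly when classical Multidimensional Scaling (cMDS) finds no negative eigenvalues in it. We prove a bi-Lipschitz counterpart of this fact. Let $\nu(x,r)$ be the largest negative trace that cMDS finds in the ball $B(x,r)$, divided by $r^2$. Every doubling metric space, and more generally every space of finite Nagata dimension, embeds into Hilbert space with distortion at most
$$1+C\Big(\sup_x\int_0^\infty\nu(x,r)\,\frac{dr}{r}\Big)^{1/2}.$$
Both exponents in this bound are optimal. We also obtain a version for metric measure spaces, and an embedding theorem for spaces whose balls are close to arbitrary subsets of $\mathbb R^n$. The main tool is a decomposition of Poincaré inequalities into local sums of squares.

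## 1. Introduction

Many dimension reduction methods start from a table of distances and look for points in Euclidean space that realize it. Classical Multidimensional Scaling does this by double centering the squared distances and discarding the negative eigenvalues of the resulting matrix. Its justification is a theorem of Schoenberg [Sc]:

> *A finite metric space is isometric to a subset of Euclidean space if and only if its cMDS matrix is positive semi-definite.*

The procedure was extended to metric measure spaces (mm-spaces) by Adams, Blumstein and Kassab [ABK], Kroshnin, Stepanov and Trevisan [KST], and Lim and Mémoli [LM]. Lim and Mémoli single out the *negative trace*, the total size of the discarded eigenvalues, as a measure of non-flatness. They show that it equals half the squared $L^2$-distortion of cMDS, and they ask how it is related to curvature [LM, §3.4, §7.2].

This leaves open what a small negative trace says about the geometry of a space. A single global number cannot detect what happens at small distances. The cMDS embedding does not preserve small distances either: on a round sphere it is not even Lipschitz [KST, LM].

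Metric geometry poses the corresponding problem of finding intrinsic conditions under which a doubling space embeds bi-Lipschitzly into Hilbert space. Every snowflake of such a space embeds [As], but the Heisenberg group and the Laakso spaces do not; see [LP, LN].

### Contributions

We show that the negative traces of balls, summed over scales, provide such a condition. Write $c_2(X)$ for the least bi-Lipschitz distortion of an embedding of $X$ into a Hilbert space. Our main result (Theorem 1) implies
$$c_2(X)\le 1+C\sqrt{\mathcal J(X)},\qquad \mathcal J(X)=\sup_{x}\int_0^\infty \nu(x,r)\,\frac{dr}{r}.$$
For a doubling space, $C$ depends only on the doubling constant. The space need not be connected or rectifiable, and its apparent dimension may change with location and scale.

The case $\mathcal J=0$ is Schoenberg's criterion. At the other extreme, the trivial bound on $\nu$ recovers the $O(\sqrt{\log\Delta})$ distortion given by Assouad's construction for aspect ratio $\Delta$.

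The order $\sqrt{\mathcal J}$ is optimal both as $\mathcal J\to0$ and as $\mathcal J\to\infty$. Moreover, no distortion bound holds if $\nu$ is replaced by $\nu^p$ with $p>1$ (Theorem 6).

We give two related results.

- Suppose the negative traces of the balls of a doubling mm-space are summable over small scales almost everywhere. Then almost all of the space splits into countably many pieces of distortion arbitrarily close to $1$ (Theorem 4).
- A doubling space embeds bi-Lipschitzly into Hilbert space if its balls are close to *subsets* of $\mathbb R^n$ with uniformly summable errors (Theorem 5). The metric Reifenberg theorem [CC, GV] requires closeness to full Euclidean balls.

On a Riemannian manifold, $\nu(x,r)/r^2$ is asymptotically comparable to the largest absolute sectional curvature at $x$ (Proposition 2.5). This gives a local answer to the question of Lim and Mémoli, and lets us read $\mathcal J$ as a curvature integral that makes sense without smoothness.

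### Organization

In §2 we define the local negative trace and state the main theorem. In §3 we decompose Poincaré inequalities into local squares, and in §4 we deduce the main theorem. In §5 we treat mm-spaces and additive errors, and in §6 we prove optimality. In §7 we compare our results with earlier work and list some questions. Appendix A contains two relegated proofs.

## 2. The negative trace at a location and a scale

Balls are closed throughout. For a map $\Phi$ into a real Hilbert space, put $D_\Phi(x,y)=\|\Phi(x)-\Phi(y)\|^2$. Kernels of this form are called *Euclidean*.

### 2.1. cMDS and Euclidean kernels

Let $\mu$ be a probability measure on a compact metric space $(B,d)$. The cMDS operator $\mathfrak K_\mu$ on $L^2(\mu)$ has as its kernel $K_\mu$ the double centering of $-d^2/2$. The sum of the absolute values of its negative eigenvalues is
$$\mathrm{Tr}_{\rm neg}(\mathfrak K_\mu)=\sup\sum_i\frac12\iint d^2(x,y)\,e_i(x)e_i(y)\,d\mu(x)\,d\mu(y).\tag{2.1}$$
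The supremum is over finite orthonormal families of functions of mean zero.

We use the standard factorization norm of a kernel,
$$\|\kappa\|_\gamma=\inf\big\{\sup\|\xi\|\cdot\sup\|\eta\| : \kappa(x,y)=\langle\xi(x),\eta(y)\rangle\big\}.$$
It satisfies
$$\|D_\Phi-D_{\Phi'}\|_\gamma\le4\sup\|\Phi-\Phi'\|\cdot\sup\|\Phi+\Phi'\|,\qquad \sup|\kappa|\le\|\kappa\|_\gamma\le\operatorname{rank}(\kappa)\sup|\kappa|.\tag{2.2}$$
For the first inequality, factor the difference of squares and expand. For the rank bound, use an Auerbach basis of the column space. In particular, $\|D\|_\gamma\le4\sup D$ for every Euclidean kernel $D$.

**Lemma 2.1.**

1. *If $\mathrm{Tr}_{\rm neg}(\mathfrak K_\mu)<\infty$, there is a Borel map $\Psi:B\to\ell^2$ with $\int\|\Psi\|^2d\mu=\mathrm{Tr}_{\rm neg}(\mathfrak K_\mu)$ such that $d^2+D_\Psi$ is Euclidean on a set of full measure.*
2. *If $B$ is finite and $\mathrm{Tr}_{\rm neg}(\mathfrak K_\mu)\le T$ for every $\mu$, there is a map $\Psi$ with $\max\|\Psi\|^2\le2T$ such that $d^2+D_\Psi$ is Euclidean on $B$.*
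3. *If $D$ is Euclidean and $\mu$ is finitely supported, then $\mathrm{Tr}_{\rm neg}(\mathfrak K_\mu)\le\frac12\|d^2-D\|_\gamma$. The same holds for general $\mu$ if only measurable factorizations are used.*

Item (1) is a version of the representation in [KST, §4] and [LM, §3.4]. The proof is in Appendix A.

### 2.2. The multiscale Schoenberg theorem

**Definition 2.2.** Let $N,\Lambda\ge1$. A metric space is *$(N,\Lambda)$-colorable* if it has an *$s$-partition* for every $s>0$. This means a partition into cells of diameter at most $\Lambda s$, colored with $N$ colors, such that points in distinct cells of the same color are more than $s$ apart.

Colorability passes to subsets, and it characterizes finite Nagata dimension [LS]. Doubling spaces are colorable. Take the Voronoi cells of a maximal $s$-separated set, and give different colors to centers within distance $3s$.

**Definition 2.3.** For a bounded set $B\subset X$, let
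$$\tau(B)=\min\Big\{\operatorname{diam}(B)^2,\ \sup_\mu\mathrm{Tr}_{\rm neg}(\mathfrak K_\mu)\Big\},$$
where $\mu$ ranges over finitely supported probability measures on $B$. Put
$$\nu(x,r)=\frac{\tau(B(x,r))}{r^2},\qquad \nu_\infty=\sup_{x,r}\nu(x,r),\qquad\mathcal J=\sup_x\int_0^\infty\nu(x,r)\frac{dr}r.\tag{2.3}$$

The truncation at $\operatorname{diam}(B)^2$ only strengthens the theorem. It allows balls whose cMDS operator is not trace class, which occur even in smooth manifolds [MS].

Since $\tau$ is monotone under inclusion,
$$\nu\le4,\qquad\nu(x,r)\le(r'/r)^2\nu(x,r')\quad(r\le r'),\qquad\sum_{k\in\mathbb Z}\nu(x,2^kr)\le3\mathcal J.\tag{2.4}$$

**Theorem 1 (multiscale Schoenberg theorem).** *Every $(N,\Lambda)$-colorable metric space satisfies*
$$c_2(X)^2\le1+C\big(\sqrt{\nu_\infty}+\mathcal J\big),$$
*with $C=C(N,\Lambda)$. In particular, $c_2(X)\le1+C'\sqrt{\mathcal J}$ with $C'=C'(N,\Lambda)$.*

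**Remark 2.4 (overview of the proof).** By Lemma 2.1, the Euclidean models of overlapping balls can be aligned with relative error of order $\sqrt\nu$. Gluing them by a partition of unity would incur this error at each scale.

To pay only $\nu$, we pass to the dual problem, in which the obstructions to embedding are Poincaré inequalities. We write each such inequality, with a little slack, as a sum of squares that are localized in space and scale. Each local square is nonnegative on the local Euclidean model, so the loss is linear in the negative trace.

### 2.3. The case of Riemannian manifolds

For an mm-space $(X,d,\mu)$, let $\mu_{x,r}$ be the normalized restriction of $\mu$ to $B(x,r)$, and put
$$\nu_\mu(x,r)=r^{-2}\,\mathrm{Tr}_{\rm neg}(\mathfrak K_{\mu_{x,r}}).$$

An upper bound on the global negative trace cannot bound curvature, as small round spheres show. The local quantities do control it.

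**Proposition 2.5.** *Let $X$ be a closed Riemannian $n$-manifold, $n\ge2$, with normalized volume $\mu$. Let $\mathsf k$ be the largest absolute sectional curvature at $x$. As $r\to0$, both $\nu(x,r)$ and $\nu_\mu(x,r)$ lie between $c_n\mathsf k r^2-O(r^3)$ and $C_n\mathsf k r^2+O(r^3)$, where $c_n>0$.*

The proof is in Appendix A.

## 3. Localization of Poincaré inequalities

In §3 and §4, $X$ is a finite $(N,\Lambda)$-colorable space with at least two points. Constants never depend on its cardinality.

### 3.1. The formulation

A *weight* $v$ is a real function on unordered pairs of distinct points. Put
$$E_v(f)=\sum_{\{x,y\}}v(x,y)\,(f(x)-f(y))^2,\qquad m^v(x)=\sum_y v(x,y)\,d^2(x,y).$$
Let $v_k$ be the restriction of $v$ to pairs with $2^{k-1}<d(x,y)\le2^k$. We identify nonnegative functions $M$ on $X$ with measures, and write $\|f\|_M^2=\sum_xM(x)f(x)^2$.

A *form* is a quadratic form $Q$ on $\mathbb R^X$ that is unchanged when a constant is added to its argument. It has *range* at most $r$ if its symmetric matrix satisfies $Q_{xy}=0$ whenever $d(x,y)>r$. For any kernel $D$, put
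$$Q[D]=-\frac12\sum_{x,y}Q_{xy}D(x,y).$$
Then $Q[D_\Phi]=\sum_iQ(\Phi^i)$, where the $\Phi^i$ are orthonormal coordinates of $\Phi$. Also $E_v[d^2]=\frac12m^v(X)$.

We use the duality theorem of Linial, London and Rabinovich [LLR]: *$c_2(X)^2$ is the least $c$ such that, for all nonnegative weights $a,b$,*
$$E_b\le E_a\ \text{ on }\mathbb R^X\quad\Longrightarrow\quad E_b[d^2]\le c\,E_a[d^2].\tag{3.1}$$
By continuity, it suffices to consider strictly positive $a$.

**Theorem 2 (local sums of squares).** *Let $a>0$ and $b\ge0$ be weights, and assume one of the following:*

- *(I) $E_b\le E_a$, and $m=m^{a+b}$;*
- *(II) $E_b\le\frac12E_a$, and $m=m^a$.*

*For $0<\delta\le1$, put*
$$w=(1+\delta)a-(1-\delta)b,\qquad\sigma_k=m^{a_k+b_k},\qquad M_k=m+\delta^{-1}\sum_j2^{-|j-k|}\sigma_j.$$
*There are forms $A_k,R_k$ ($k\in\mathbb Z$), which vanish for all sufficiently negative $k$, with these properties.*

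1. *$E_{w_k}=A_k-A_{k-1}+R_k$.*
2. *$A_k$ has range at most $\rho2^k$.*
3. *$R_k$ is a finite sum of squares of linear functionals. Each functional vanishes on constants and is supported on a set of diameter at most $\rho2^k$.*
4. *$|A_k(f)|+R_k(f)\le C4^{-k}\|f\|_{M_k}^2$ for every $f$.*

*Here $\rho\ge1$ and $C$ depend only on $N$ and $\Lambda$. In particular, $A_k\to0$ as $k\to+\infty$, and $E_w=\sum_kR_k$.*

### 3.2. The proof of Theorem 2

We lower a penalized energy by local corrections, working from fine scales to coarse ones. Each correction releases a local square.

**Step 1: the penalized energies.** Put
$$E=E_{a-b}\ge0,\qquad F_k=\sum_{j\le k}E_{a_j-b_j},$$
and define the positive measures
$$p_k=4^{-k}m+\frac{16}{\delta}\sum_{j>k}4^{-j}\sigma_j,\qquad\pi_k=p_{k-1}-p_k.$$
We have $\sum_y(a_k+b_k)(x,y)\le4^{1-k}\sigma_k(x)$. Together with the identity $2s^2+2t^2-(s-t)^2=(s+t)^2$, this shows that
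$$\|u\|_{\pi_k}^2-\frac2\delta E_{a_k+b_k}(u)\tag{3.2}$$
is a nonnegative combination of the squares $u(x)^2$ and $(u(x)+u(y))^2$, where $d(x,y)\le2^k$.

Summing the resulting inequality over the scales above $k$ gives $|E(u)-F_k(u)|\le\frac12\|u\|^2_{p_k}$. Thus $H_k(u)=F_k(u)+\|u\|_{p_k}^2$ satisfies
$$E(u)+\tfrac12\|u\|_{p_k}^2\le H_k(u)\le E(u)+\tfrac32\|u\|_{p_k}^2.\tag{3.3}$$
In particular, $H_k$ is positive definite. Define
$$J_k(g,f)=F_k(g)+\|g-f\|_{p_k}^2.$$
If $g_*$ minimizes $J_k(\cdot,f)$, then $J_k(g,f)=J_k(g_*,f)+H_k(g-g_*)$. Moreover,
$$-\|f\|_{p_k}^2\le J_k(g_*,f)\le\|f\|_{p_k}^2.\tag{3.4}$$
The upper bound comes from $g=0$. The lower bound follows from
$$F_k(g)\ge-\tfrac12\|g\|_{p_k}^2\ge-\|g-f\|_{p_k}^2-\|f\|_{p_k}^2.$$

**Step 2: a stable splitting.** Fix a $2^{k+2}$-partition. Let $V_P$ be the closed $2^k$-neighborhood of a cell $P$, and let $V_c$ be the union of the $V_P$ of color $c$. Functions supported in distinct sets $V_P$ of the same color are $H_k$-orthogonal.

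Let $X_c$ be the set of points of color $c$. Normalize the vector with entries $(1-2^{-k}d(x,X_c))_+$, which has length at least $1$. This gives $C2^{-k}$-Lipschitz functions $\chi_c$, supported in $V_c$, with $\sum_c\chi_c^2=1$.

The vector $\omega=(\chi_c\chi_{c'})_{c,c'}$ also has unit length. Hence it satisfies the IMS localization identity
$$|u(x)\omega(x)-u(y)\omega(y)|^2=(u(x)-u(y))^2+u(x)u(y)\,|\omega(x)-\omega(y)|^2.$$
For every weight $v$, it follows that
$$\sum_{c,c'}E_v(\chi_c\chi_{c'}u)\le E_v(u)+C4^{-k}\|u\|^2_{m^{|v|}}.$$
In case (I), take $v=a-b$. In case (II), take $v=a$ and use $E\le E_a\le2E$. In either case $E_v\ge0$, so we may drop the terms with $c\ne c'$. By (3.3),
$$\sum_cH_k(\chi_c^2u)\le C_0H_k(u).\tag{3.5}$$

**Step 3: local relaxation.** This step is the usual convergence argument for the alternating Schwarz method [Li]. Use the inner product defined by $H_k$, and let $\Pi_c$ be the orthogonal projection onto functions supported in $V_c$. Since $\|u\|^2=\sum_c\langle\Pi_cu,\chi_c^2u\rangle$, inequality (3.5) gives
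$$\|u\|^2\le C_0\sum_c\|\Pi_cu\|^2.$$
Put $u_0=u$ and $u_c=(1-\Pi_c)u_{c-1}$ for $c=1,\dots,N$. Let
$$\Theta=\|u\|^2-\|u_N\|^2=\sum_c\|\Pi_cu_{c-1}\|^2.$$
Then $\|\Pi_cu\|\le\sum_{i\le c}\|\Pi_iu_{i-1}\|\le\sqrt{N\Theta}$. Therefore
$$\|u_N\|^2\le\Big(1-\frac1{C_0N^2}\Big)\|u\|^2.\tag{3.6}$$

To *relax $g$ on color $c$*, replace $g$ by $g+u$, where $u$ is supported in $V_c$ and minimizes $J_k(g+u,f)$. This applies $1-\Pi_c$ to $g-g_*$.

By orthogonality, $u=\sum_Pu_P$ with $u_P$ supported in $V_P$, and the energy decreases by exactly $\sum_PH_k(u_P)$. In terms of the associated bilinear forms, $u_P$ is determined by
$$H_k(u_P,h)=-F_k(g,h)-\langle g-f,h\rangle_{p_k}\qquad\text{for all $h$ supported in }V_P.$$
So $u_P$ is a linear function of the values of $f$ and $g$ within distance $2^k$ of $V_P$. It vanishes when $f$ and $g$ equal the same constant.

**Step 4: the construction.** Choose $k_0$ so that $2^{k_0}$ is smaller than every nonzero distance, and put $g_k=f$ for $k\le k_0$. For $k>k_0$, obtain $g_k$ from $g_{k-1}$ by running through all colors a fixed number of times. By (3.6), this number can be chosen in terms of $N$ and $\Lambda$ so that
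$$J_k(g_k,f)\le\tfrac1{16}J_k(g_{k-1},f)+\tfrac{15}{16}\min_gJ_k(g,f).\tag{3.7}$$

The map $f\mapsto g_k$ is linear and fixes constants. A relaxation at level $j$ enlarges the radius of dependence on $f$ by at most $(4\Lambda+3)2^j$. Summing over $j\le k$, we see that $g_k(x)$ depends only on the values of $f$ in $B(x,C2^k)$. The same holds for all intermediate iterates.

Define
$$A_k(f)=J_k(g_k,f),\qquad R_k=A_{k-1}+E_{w_k}-A_k.$$
These are forms, they vanish for $k\le k_0$, and they satisfy (1) and (2). With $u=g_{k-1}-f$,
$$R_k(f)=\Big[J_k(g_{k-1},f)-J_k(g_k,f)\Big]+\Big[E_{w_k}(f)-E_{a_k-b_k}(f+u)+\|u\|^2_{\pi_k}\Big].\tag{3.8}$$

The first bracket is the sum of the terms $H_k(u_P)$ over the relaxations at level $k$. Each is a sum of squares of the kind required in (3).

The second bracket is (3.2) plus a sum over pairs. Write $s=f(x)-f(y)$ and $t=u(x)-u(y)$. The coefficients of $a_k(x,y)$ and $b_k(x,y)$ in this sum are, respectively,
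$$\begin{aligned}(1+\delta)s^2-(s+t)^2+\tfrac2\delta t^2&=\delta^{-1}(\delta s-t)^2+(\delta^{-1}-1)t^2,\\-(1-\delta)s^2+(s+t)^2+\tfrac2\delta t^2&=\delta^{-1}(\delta s+t)^2+(\delta^{-1}+1)t^2.\end{aligned}$$
Each $u(x)$ is a local linear functional of $f$ that vanishes on constants. This proves (3).

**Step 5: the bounds.** By (3.4), $A_k(f)\ge-\|f\|_{p_k}^2$. The second bracket in (3.8) is nonnegative, and (3.2) gives $E_{w_k}(f)\le\|f\|^2_{\pi_k}$. Hence
$$J_k(g_{k-1},f)\le A_{k-1}(f)+\|f\|_{\pi_k}^2.$$
Now (3.4) and (3.7) yield
$$A_k(f)\le\tfrac1{16}A_{k-1}(f)+\|f\|_{p_{k-1}}^2.$$
We have $p_i\le16\cdot4^{-i}M_i$ and $M_i\le2^{|i-k|}M_k$. Iteration therefore gives
$$A_k(f)\le C4^{-k}\|f\|_{M_k}^2\sum_{i\le k}(8/16)^{k-i}.$$
The bound for $R_k$ follows from its definition. This proves (4). $\square$

## 4. From local models to a global embedding

We prove a more general statement, which will also be used in §5.2.

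**Definition 4.1.** A *gauge* with constant $K_0$ is a monotone function $\tau$ on the nonempty subsets of $X$, with $0\le\tau(B)\le\operatorname{diam}(B)^2$, for which there are Euclidean kernels $D_B$ on the sets $B$ such that

- (G1) $|D_B-d^2|\le K_0\,\tau(B)$ on $B$;
- (G2) $\|D_B-D_{B'}\|_\gamma\le K_0\,(\tau(B)+\tau(B'))$ on $B\cap B'$.

For a gauge, define $\nu$, $\nu_\infty$ and $\mathcal J$ by (2.3). The estimates (2.4) remain valid.

**Theorem 3.** *For every gauge, $c_2(X)^2\le1+C(\sqrt{\nu_\infty}+\mathcal J)$, where $C=C(N,\Lambda,K_0)$.*

### 4.1. The proof of Theorem 1

The distortion of a metric space is the supremum of the distortions of its finite subsets. Passing to a subset does not increase $\nu$, so we may assume that $X$ is finite. It suffices to check that the function $\tau$ of Definition 2.3 is a gauge.

If $\tau(B)<\operatorname{diam}(B)^2$, take $D_B=d^2+D_\Psi$ from Lemma 2.1(2). Then $\|D_B-d^2\|_\gamma\le8\tau(B)$. Otherwise take $D_B=0$. This gives (G1). It also gives (G2) when $B$ and $B'$ are of the same kind.

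If $B$ is of the first kind and $B'$ of the second, then $D_B\le\tau(B')+8\tau(B)$ on $B\cap B'$. Since $\|D_B\|_\gamma\le4\sup D_B$ there, (G2) holds with $K_0=32$. Theorem 3 now applies. $\square$

### 4.2. The proof of Theorem 3

Put $L=(4\Lambda+2)\rho$ and $\varepsilon_k(x)=\nu(x,L2^k)$.

**Lemma 4.2.** *Under the hypotheses of Theorem 2,*
$$(1-\delta)E_b[d^2]\le(1+\delta)E_a[d^2]+C\sum_k\int\varepsilon_k\,dM_k.\tag{4.1}$$

*Proof.* Suppose $|Q(f)|\le\|f\|_M^2$ for all $f$. If $Y\subset W$ and $\kappa$ is a kernel on $W$, then
$$\Big|\sum_{x\in Y,\,y\in W}Q_{xy}\,\kappa(x,y)\Big|\le\|\kappa\|_\gamma\,M(W).\tag{4.2}$$
Indeed, for $\kappa=\langle\xi,\eta\rangle$ the sum equals $\sum_iQ(1_Y\xi^i,1_W\eta^i)$. Now use $|Q(f,g)|\le\|f\|_M\|g\|_M$ and Cauchy–Schwarz.

Let $\mathcal P_k$ be a $4\rho2^k$-partition. For $P\in\mathcal P_k$, let $P^+$ be its closed $\rho2^k$-neighborhood. These neighborhoods have diameter at most $L2^k$, and each point lies in at most $N$ of them. For $P\in\mathcal P_k\cup\mathcal P_{k-1}$ and $x\in P^+$, monotonicity gives $\tau(P^+)\le L^24^k\varepsilon_k(x)$. Thus, for $l\in\{k-1,k\}$,
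$$4^{-k}\sum_{P\in\mathcal P_k,\ P'\in\mathcal P_l}\big(\tau(P^+)+\tau(P'^+)\big)\,M_k(P^+\cap P'^+)\le C\int\varepsilon_k\,dM_k.\tag{4.3}$$

Define a kernel $D_k$, not necessarily symmetric, by $D_k(x,y)=D_{P^+}(x,y)$ if $x\in P\in\mathcal P_k$ and $y\in P^+$. Set it equal to zero elsewhere. We make three estimates.

First, (G1) and $\sigma_k\le M_k$ give
$$\big|E_{w_k}[d^2-D_k]\big|\le C\int\varepsilon_k\,dM_k.$$

Second, let $x\in P\cap P'$ with $P\in\mathcal P_k$ and $P'\in\mathcal P_{k-1}$. Row $x$ of $A_{k-1}$ is supported in $W=P^+\cap P'^+$. Apply (4.2) to each such block, and use (G2), Theorem 2(4) and (4.3). This gives
$$\big|A_{k-1}[D_k-D_{k-1}]\big|\le C\int\varepsilon_k\,dM_k.$$

Third, assign each square in $R_k$ to a cell $P'\in\mathcal P_k$ that meets its support. Then $R_k=\sum_{P'}R_{k,P'}$, where $0\le R_{k,P'}\le R_k$. Each summand is supported in $P'^+$ and has range at most $\rho2^k$. Since $D_{P'^+}$ is Euclidean, $R_{k,P'}[D_{P'^+}]\ge0$. To estimate $R_{k,P'}[D_k-D_{P'^+}]$, apply (4.2) with $Y=P\cap P'^+$ and $W=P^+\cap P'^+$, for each $P\in\mathcal P_k$. As before,
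$$R_k[D_k]\ge-C\int\varepsilon_k\,dM_k.$$

Finally, Theorem 2(1) and summation by parts give
$$\sum_{k\le n}E_{w_k}[D_k]=A_n[D_n]-\sum_{k\le n}A_{k-1}[D_k-D_{k-1}]+\sum_{k\le n}R_k[D_k].$$
As $n\to\infty$, the forms $A_n$ tend to zero while the kernels $D_n$ stay bounded. The three estimates prove (4.1). $\square$

Put $\eta=\sqrt{\nu_\infty}+\mathcal J$. If $\nu_\infty=0$, then $d^2$ is Euclidean by (G1). Assume from now on that $\nu_\infty>0$.

**The case of small $\eta$.** Let $E_b\le E_a$, and use case (I) with $\delta=\frac12\sqrt{\nu_\infty}$. Since $\sum_j\sigma_j=m$, (2.4) gives
$$\sum_k\int\varepsilon_k\,dM_k\le\big(3\mathcal J+3\nu_\infty/\delta\big)\,m(X).$$
Here $m(X)=2E_a[d^2]+2E_b[d^2]$. So (4.1) becomes
$$(1-C_1\eta)E_b[d^2]\le(1+C_1\eta)E_a[d^2].$$
If $\eta\le1/(2C_1)$, duality gives $c_2(X)^2\le1+4C_1\eta$.

**The general case.** It remains to show that $c_2(X)^2\le C(1+\mathcal J)$. Replace $a$ by $2a$ in (3.1), and use case (II) with $\delta=\frac12$. Put $h_j=\sum_k2^{-|j-k|}\varepsilon_k$, so that $h_j\le3\mathcal J$. Then (4.1) gives
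$$E_b[d^2]\le C(1+\mathcal J)E_a[d^2]+C\sum_j\int h_j\,dm^{b_j}.\tag{4.4}$$

For every integer $n\ge1$, (2.4) implies
$$h_j\le8\cdot2^{-n}+3\cdot16^n\,\varepsilon_{j+n}.$$
Fix $n=n(N,\Lambda,K_0)$ so that the first term contributes at most $\frac12E_b[d^2]$ to the right side of (4.4).

To treat the second term, take an $s$-partition with $s=2^{j-3}/\Lambda$. For a cell $P$, put
$$f_P=(s/2-d(\cdot,P))_+,\qquad U_P=\{f_P>0\}.$$
Each point lies in at most $N$ of the sets $U_P$. If $x\in P$ and $d(x,y)>2^{j-1}$, then $f_P(x)-f_P(y)=s/2$. Since $f_P$ is $1$-Lipschitz,
$$\frac{s^2}{4^{j+1}}\,m^{b_j}(P)\le E_b(f_P)\le E_a(f_P)\le m^a(U_P).$$
By monotonicity of $\tau$, we also have $\varepsilon_{j+n}(x)\le4\varepsilon_{j+n+1}(y)$ for $x\in P$ and $y\in U_P$. Summing over cells and then over scales gives
$$\sum_j\int\varepsilon_{j+n}\,dm^{b_j}\le C\sum_j\int\varepsilon_{j+n+1}\,dm^a\le C\mathcal J\,E_a[d^2].$$
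Substituting into (4.4), we obtain $E_b[d^2]\le C(1+\mathcal J)E_a[d^2]$. Duality completes the proof. $\square$

## 5. Metric measure spaces and additive errors

### 5.1. The case of metric measure spaces

The next theorem uses only the given measure, through the quantities $\nu_\mu$ of §2.3.

**Theorem 4.** *Let $(X,d,\mu)$ be a compact mm-space with a doubling probability measure, and let $0<t\le1$.*

1. *There is a Borel set $Z$ with $c_2(Z)\le1+t$ and*
$$\mu(X\setminus Z)\le\frac C{t^2}\int_X\int_0^\infty\nu_\mu(x,r)\,\frac{dr}r\,d\mu(x),$$
*where $C$ depends only on the doubling constant.*
2. *Suppose that, for almost every $x$, the function $\nu_\mu(x,r)/r$ is integrable near $r=0$. Then $X$ is the union of a null set and countably many Borel sets $Z_i$ with $c_2(Z_i)\le1+t$.*

*Proof.* For a ball $U$, let $T(U)$ be $\mu(U)$ times the negative trace of the normalized restriction of $\mu$ to $U$. Equivalently, $T(U)$ is the supremum in (2.1) over families in $L^2(\mu)$ that are supported in $U$. Thus $T$ is monotone.

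When $T(U)<\infty$, Lemma 2.1(1) gives a map $\Psi_U$ with $\int_U\|\Psi_U\|^2d\mu=T(U)$. We will use countably many balls, and we discard all their exceptional null sets.

Let $\mathcal U_k$ consist of the balls of radius $(\rho+1)2^k$ centered on a maximal $2^k$-separated set. They have bounded overlap, and every set of diameter at most $\rho2^k$ lies in one of them. Put
$$s_k=(\rho+1)2^{k+1},\qquad I_k(x)=\int_{s_k}^{2s_k}\nu_\mu(x,r)\,\frac{dr}r.$$
Monotonicity and doubling give
$$4^{-k}T(U)\le C\mu(U)\,I_k(x)\qquad(x\in U\in\mathcal U_k).\tag{5.1}$$

(1) We may assume that the double integral is finite. By (5.1), the function
$$S(x)=\sum_k4^{-k}\sum_{U\in\mathcal U_k,\ U\ni x}\|\Psi_U(x)\|^2$$
has integral at most $C$ times that double integral.

Let $Y$ be a finite subset of $\{S\le\lambda\}$, where $0<\lambda\le1$. Apply case (I) of Theorem 2 on $Y$. Group the squares as $R_k=\sum_{U\in\mathcal U_k}R_{k,U}$, with $R_{k,U}$ supported in $U$. Since $d^2+D_{\Psi_U}$ is Euclidean,
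$$R_{k,U}[d^2]\ge-\sum_iR_{k,U}(1_U\Psi_U^i)\ge-C4^{-k}\int_U\|\Psi_U\|^2\,dM_k.$$
We have $M_k\le2m/\delta$. Summing over $U$ and $k$ therefore gives $E_w[d^2]\ge-C\lambda\delta^{-1}m(Y)$.

Choose $\delta=\sqrt\lambda$. For small $\lambda$, duality gives $c_2(Y)\le1+C\sqrt\lambda$, as in §4.2. Take $Z=\{S\le ct^2\}$ with $c$ small, and apply Markov's inequality.

(2) Up to a null set, $X$ is a countable union of Borel sets $G$ on which $\sum_{k\le l}I_k$ is bounded for some $l$. Fix one such set. Call $U\in\mathcal U_k$, $k\le l$, *dense* if $\mu(U\cap G)\ge\frac12\mu(U)$. Integrating (5.1) over $U\cap G$ shows that the sum of $4^{-k}T(U)$ over all dense balls is finite.

By the Lebesgue density theorem, for almost every $x\in G$ all sufficiently small balls of our families that contain $x$ are dense. Let $S_n(x)$ be the part of $S(x)$ with $k\le n$. For almost every $x\in G$, it is therefore defined for sufficiently negative $n$ and tends to zero as $n\to-\infty$.

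Cut each set $G\cap\{S_n\le\lambda/2\}$ into finitely many Borel pieces of diameter at most $2^n$. A piece lies in a single ball $U\in\mathcal U_n$. Use this same ball and the same map $\Psi_U$ at all levels $k>n$. These levels add at most $\lambda/6$ to the sum, so the argument in (1) applies to the piece with $\lambda=ct^2$. $\square$

### 5.2. The case of additive errors

For $H=\mathbb R^n$ or $H=\ell^2$, put
$$\alpha_H(x,r)=\frac1r\,\inf_{\Phi:B(x,r)\to H}\ \sup_{y,z\in B(x,r)}\big|\,\|\Phi(y)-\Phi(z)\|-d(y,z)\big|.$$
Up to a factor of $2$, this is the normalized Gromov–Hausdorff distance from $B(x,r)$ to the family of all subsets of $H$.

**Theorem 5.**

1. *If $X$ is $(N,\Lambda)$-colorable, then*
$$c_2(X)\le1+C(N,\Lambda,n)\Big(\sup_x\int_0^\infty\alpha_{\mathbb R^n}(x,r)\,\frac{dr}r\Big)^{1/2}.$$
2. *If $X$ is doubling, the same bound holds with integrand $\alpha_{\ell^2}^{\,\theta}$. Here $\theta>0$ and $C$ depend only on the doubling constant.*

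*Proof.* We may assume that $X$ is finite. Let $D_B=D_\Phi$ minimize $\max_B|D_\Phi-d^2|$ over maps $\Phi:B\to H$, and call the minimum $e(B)$. The function $e$ is monotone, and
$$e(B)\le\operatorname{diam}(B)^2,\qquad e(B(x,r))\le6r^2\alpha_H(x,r).$$

(1) The kernel $D_B-D_{B'}$ has rank at most $2n+2$. By (2.2), $e$ is a gauge, and Theorem 3 applies.

(2) Choose $q\ge1$ so that every set of diameter $\Delta$ has a $\zeta\Delta$-net with at most $C\zeta^{-q}$ points, for $0<\zeta\le1$. Put
$$\theta=\frac1{q+1},\qquad\tau(B)=e(B)^\theta\operatorname{diam}(B)^{2-2\theta}.$$
It suffices to show that $\tau$ is a gauge. Since $e\le\tau$, only (G2) needs proof.

Let $\Delta=\operatorname{diam}(B\cap B')$ and $\bar e=e(B)+e(B')$. The case $\bar e=0$ is trivial. If $\bar e\ge\Delta^2$, both kernels are at most $2\bar e$ on $B\cap B'$, and (G2) follows from $\|D\|_\gamma\le4\sup D$.

Otherwise, put $\zeta=(\bar e/\Delta^2)^\theta$ and move each point of $B\cap B'$ to a nearest point of a $\zeta\Delta$-net. In either Euclidean model, points move by at most $\zeta\Delta+\sqrt{\bar e}\le2\zeta\Delta$. By (2.2), this changes each kernel by at most $C\zeta\Delta^2$ in $\gamma$-norm.

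The difference of the modified kernels has rank at most $C\zeta^{-q}$ and entries at most $\bar e$ in absolute value. Hence
$$\|D_B-D_{B'}\|_\gamma\le C\big(\zeta\Delta^2+\zeta^{-q}\bar e\big)=2C\,\bar e^{\,\theta}\Delta^{2-2\theta}\le2C\big(\tau(B)+\tau(B')\big).\qquad\square$$

## 6. Optimality of the multiscale Schoenberg theorem

Here $\nu$ and $\mathcal J$ are those of Definition 2.3.

**Theorem 6.** *Each of the following holds along some sequence of finite metric spaces with uniformly bounded doubling constants, where $c>0$ is universal.*

1. *For any prescribed $p>1$: $\sup_x\int_0^\infty\nu(x,r)^p\,dr/r\to0$ and $c_2\to\infty$.*
2. *$\mathcal J\to\infty$ and $c_2\ge c\sqrt{\mathcal J}$.*
3. *$0<\mathcal J\to0$ and $c_2\ge1+c\sqrt{\mathcal J}$.*

### 6.1. The case of the Heisenberg group

Let $\mathbb H=\mathbb C\times\mathbb R$, with product
$$(z,t)(z',t')=\big(z+z',\ t+t'+2\operatorname{Im}(z\overline{z'})\big).$$
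For $x=(z,t)$ and $y=(z',t')$, put
$$q(z,z')=|z|^2+|z'|^2-2z\overline{z'},\qquad W(x,y)=q(z,z')+i(t'-t).$$
Then $|W|^{1/2}$ is the Korányi metric. For $0<\epsilon\le\frac12$, define the metric
$$d_\epsilon(x,y)=\big(|z-z'|^2+\epsilon\,|W(x,y)|\big)^{1/2}.$$
It is left invariant and homogeneous under the dilations $(z,t)\mapsto(rz,r^2t)$. The Haar measure of a ball is therefore proportional to the fourth power of its radius. So $(\mathbb H,d_\epsilon)$ and its subsets are doubling, uniformly in $\epsilon$.

**Lemma 6.1.** *On $(\mathbb H,d_\epsilon)$ we have $\nu\le C\epsilon\log(1/\epsilon)$.*

*Proof.* By invariance, it suffices to consider the unit ball at the identity, where $|z|\le1$ and $|t|\le1/\epsilon$. Write $s=t'-t$. The kernel $|z-z'|^2+\epsilon|s|$ is Euclidean. By Lemma 2.1(3), it is enough to prove
$$\big\|\,|W|-|s|\,\big\|_\gamma\le C\log(1/\epsilon).$$

A dyadic partition of unity gives a smooth function $g$ on $\mathbb C$, supported in $\{\frac12\le|\zeta|\le2\}$, with $|\zeta|=\sum_{j\in\mathbb Z}2^jg(2^{-j}\zeta)$. Thus
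$$|W|-|s|=\sum_j2^j\big(g(2^{-j}W)-g(2^{-j}is)\big).\tag{6.1}$$

We have $g(W(x,y))=G(x^{-1}y)$, where $G(z,t)=g(|z|^2+it)$ lies in $C_c^\infty(\mathbb H)$. By [DM], every such function is a finite sum of convolutions $\varphi*\psi$ of functions in $C_c^\infty(\mathbb H)$. The formula
$$(\varphi*\psi)(x^{-1}y)=\int\varphi(x^{-1}h)\,\psi(h^{-1}y)\,dh$$
shows that $\|g(W)\|_\gamma<\infty$ on all of $\mathbb H$. By dilation, $\|g(2^{-j}W)\|_\gamma\le C$ for every $j$. Fourier inversion gives the same bound for $g(2^{-j}is)$. So the terms of (6.1) with $j\le0$ contribute $O(1)$.

For $j\ge1$, the $j$th term is $h_j(z,z',2^{-j}s)$, where
$$h_j(z,z',u)=2^j\big(g(iu+2^{-j}q(z,z'))-g(iu)\big).$$
For $|z|,|z'|\le2$, each derivative of $h_j$ is bounded uniformly in $j$, and $h_j$ vanishes for $|u|\ge C$. Cut off smoothly in $z$ and $z'$, and apply Fourier inversion. This writes the term as a superposition, of bounded total mass, of products of a unimodular function of $x$ and a unimodular function of $y$. Its $\gamma$-norm is therefore $O(1)$.

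Since $|s|\le2/\epsilon$, only $O(\log(1/\epsilon))$ terms with $j\ge1$ are nonzero. $\square$

*Proof of items (1) and (2) of Theorem 6.* The elements $\mathsf a=(1,0)$ and $\mathsf b=(i,0)$ generate the discrete Heisenberg group. Their commutator is $\mathsf c=(0,-4)$. Let $B_n$ be the word ball of radius $n$, so that $|B_n|\asymp n^4$.

Every Hilbert-space-valued function $f$ on this group satisfies
$$\sum_{k=1}^{n^2}\sum_{x\in B_n}\frac{\|f(x\mathsf c^k)-f(x)\|^2}{k^2}\le C\sum_{x\in B_{21n}}\big(\|f(x\mathsf a)-f(x)\|^2+\|f(x\mathsf b)-f(x)\|^2\big).$$
This inequality is due to Austin, Naor and Tessera [ANT]; we use the form stated in [LN, Theorem 1.1].

All points that occur in it lie in $X=(B_{22n},d_\epsilon)$. We have $d_\epsilon(x,x\mathsf c^k)^2=4\epsilon k$, while the squared distances between the pairs on the right equal $1+\epsilon$. Hence
$$c_2(X)^2\ge c\,\epsilon\log n.$$

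The nonzero distances in $X$ lie between $\sqrt\epsilon$ and $Cn$. So $\nu(x,r)=0$ for $r<\sqrt\epsilon$. For larger $r$, Lemma 6.1 and monotonicity give
$$\nu(x,r)\le C\epsilon\log(1/\epsilon)\min\{1,n^2/r^2\}.$$
For $n\ge1/\epsilon$ and $p\ge1$, it follows that
$$\sup_x\int_0^\infty\nu(x,r)^p\,\frac{dr}r\le C_p\big(\epsilon\log(1/\epsilon)\big)^p\log n.$$

For (1), let $\epsilon\to0$ and take $\log n\sim\epsilon^{-(1+p)/2}$. For (2), fix $\epsilon=\frac12$ and let $n\to\infty$. Then $c_2^2\ge c\mathcal J$, and $\mathcal J\to\infty$ by Theorem 1. $\square$

### 6.2. The case of four points

*Proof of item (3) of Theorem 6.* Let $0<l\le\frac12$, and consider the planar points
$$x_\pm=(\pm l,0),\qquad x_0=(0,-l/2),\qquad y=(0,1).$$
Subtract $l^2/4$ from the three squared distances that involve $x_0$. The result is a metric, with
$$d(x_0,x_\pm)=l,\quad d(x_-,x_+)=2l,\quad d(y,x_\pm)^2=1+l^2,\quad d(y,x_0)^2=1+l.$$
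Balls of radius less than $1$ are Euclidean, and Lemma 2.1(3) gives $\tau\le l^2/2$. Thus $\mathcal J\le l^2/4$.

On the other hand, expanding
$$\big(f(x_-)+f(x_+)-(2-l)f(x_0)-l\,f(y)\big)^2\ge0$$
gives an inequality $E_b\le E_a$ with $E_b[d^2]=2l+5l^2-l^3$ and $E_a[d^2]=2l+4l^2$. Therefore $c_2^2\ge1+l/8$. In particular the space is not Euclidean, so $\mathcal J>0$. Now let $l\to0$. $\square$

## 7. Discussion

### 7.1. Comparison to earlier work

- **Generalized cMDS.** The papers [ABK, KST, LM] study the cMDS map of the whole space. Here the local cMDS operators certify that a different, bi-Lipschitz map exists. For a finite space, such a map can be computed by semidefinite programming [LLR].

- **Reifenberg theorems.** The closest results known to us are Toro's theorem [To] and the bi-Lipschitz form of the metric Reifenberg theorem of Cheeger and Colding [CC, GV]. They give parametrizations when every ball is close to a full ball of a fixed dimension. Theorem 5(1) has the same summability exponent as the metric result. It allows arbitrary subsets as models, and concludes with an embedding into Hilbert space. The relation between intrinsic errors and squared extrinsic errors is studied in [Vi], and related averaged coefficients appear in [FV].

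- **Other local-to-global theorems.** Seo [Se] glues embeddings that are already bi-Lipschitz on the pieces of a Whitney decomposition. The trade-offs in [CMM] concern subsets of bounded cardinality. Our local models have additive errors and need not be injective.

- **The method.** Theorem 2 is inspired by finite range decompositions of Gaussian fields [BGM, Ba, Sw], which decompose the Green function of a local operator. We decompose the form itself. Its coefficients have both signs and act at all distances, and no regularity of the weights is available. The IMS identity and the Schwarz method used in the proof are classical.

### 7.2. Some open questions

The condition $\mathcal J<\infty$ is sufficient but not necessary, since it fails for every non-Euclidean normed plane. It becomes necessary, trivially, if one may first change the metric bi-Lipschitzly. Also, according to the counterexample to the Lang–Plaut problem in [O], the target in Theorem 1 cannot be taken finite dimensional, even for doubling spaces with $\mathcal J=0$.

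- Can one take $\theta=1$ in Theorem 5(2)? Our argument controls the forms $R_k$ in operator norm. An estimate by entrywise errors would need more.
- What is the best dependence of the constant in Theorem 1 on the doubling constant?
- Is there a direct procedure that combines the local cMDS embeddings into a map satisfying the bound of Theorem 1?

## Appendix A. Relegated proofs

### A.1. Proof of Lemma 2.1

(1) Let $\zeta_i$ be the negative eigenvalues of $\mathfrak K_\mu$, with orthonormal eigenfunctions $\psi_i$. The map $\Psi=(\sqrt{|\zeta_i|}\,\psi_i)_i$ takes values in $\ell^2$ almost everywhere and has the stated integral. Set it equal to zero elsewhere. The kernel
$$G(x,y)=K_\mu(x,y)+\langle\Psi(x),\Psi(y)\rangle$$
defines a positive semi-definite operator.

By Lusin's theorem, there are increasing compact sets $Z_j$, whose union has full measure, on each of which $\Psi$ is continuous. Replace $Z_j$ by the support of $\mu|_{Z_j}$. Testing the operator on combinations of normalized indicators of small relative balls shows that $G$ is a positive semi-definite kernel on each $Z_j$, and hence on their union. Finally,
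$$d^2(x,y)+D_\Psi(x,y)=G(x,x)+G(y,y)-2G(x,y).$$

(2) If $T=0$, apply (1) to the uniform measure. Suppose $T>0$. The functions $\|\Psi\|^2$ for which $d^2+D_\Psi$ is Euclidean form a convex set, as one sees by taking orthogonal sums.

If this set misses $\{h:\max h<2T\}$, separation gives a probability measure $\mu$ with $\int\|\Psi\|^2d\mu\ge2T$ for every such $\Psi$. Apply (1) to the fully supported measure $\frac23\mu+\frac13\mu_{\rm unif}$. This gives $T\ge\frac43T$, a contradiction.

(3) Write $d^2-D=\langle\xi,\eta\rangle$. The contribution of $D$ to each term of (2.1) is nonpositive. By Cauchy–Schwarz and Bessel's inequality,
$$\frac12\sum_i\Big\langle\int\xi e_i\,d\mu,\int\eta e_i\,d\mu\Big\rangle\le\frac12\sup\|\xi\|\cdot\sup\|\eta\|.\qquad\square$$

### A.2. Proof of Proposition 2.5

For $u,v$ in a fixed ball of $T_xX$, the standard Taylor expansion of the squared distance reads
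$$d^2(\exp_xru,\exp_xrv)=r^2|u-v|^2-\tfrac13r^4\,\mathcal R(u,v)+O(r^5),$$
in every $C^j$ norm. Here $\mathcal R(u,v)=\sec(u,v)\,|u\wedge v|^2$ is quadratic in each variable, and its coefficients are bounded by $C_n\mathsf k$.

By Fourier inversion, the $\gamma$-norm of a smooth kernel on the unit ball is bounded by a sufficiently high $C^j$ norm on a larger ball, with a measurable factorization. Lemma 2.1(3) now gives both upper bounds.

For the lower bounds, let $\lambda$ be one of two probability measures on the unit ball of $T_xX$. For $\nu_\mu$, take the pullback of $\mu_{x,r}$ under $u\mapsto\exp_xru$. For $\nu$, take a fixed finitely supported measure whose support is not contained in the zero set of any nonzero polynomial of degree at most $2$.

Choose orthonormal vectors $e_1,e_2$ with $|\sec(e_1,e_2)|=\mathsf k$. For small $r$ and either sign, there is a polynomial $\varphi$ of degree at most $2$ with $\|\varphi\|_{L^2(\lambda)}\asymp_n1$ and
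$$\int\varphi\,d\lambda=0,\qquad\int u\,\varphi\,d\lambda=0,\qquad\int u\otimes u\,\varphi\,d\lambda=e_1\otimes e_1\pm e_2\otimes e_2.$$
The expansion gives
$$\langle\mathfrak K\varphi,\varphi\rangle=\pm\tfrac13r^4\sec(e_1,e_2)+O(r^5).$$
Choose the sign that makes the leading term nonpositive, and apply (2.1). The truncation in Definition 2.3 is inactive for small $r$. $\square$
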